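# Optimal Online Peak-Minimizing EV Charging with Charging-Rate Limits Is coNEXP-Complete

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhao, Lin and Chen showed that the optimal competitive ratio of peak-minimizing electric vehicle (EV) charging under interval predictions can be computed by convex programming, and that any heuristic can be robustified to attain it. Their vehicles can be charged at any rate. We add one constraint, a common limit on the charging rate, and determine the complexity of the resulting problem when the horizon is part of the input. Deciding whether a given competitive ratio is achievable is coNEXP-complete. Hence, unconditionally, the problem lies outside P, NP and coNP, although all decisions are continuous and all constraints are linear. Hardness holds for one aggregator, a known nonnegative background load and ratio 1, with real-valued fleet sizes that are predicted day-ahead by intervals and intra-day exactly. We also show that the decisions of an exactly optimal algorithm cannot be computed in polynomial time. Approximating the ratio is PSPACE-hard within an inverse-polynomial error, and within any polynomial factor if renewable supply may exceed the background load. On the way, we prove that multi-stage robust linear feasibility with a polyhedral uncertainty set is coNEXP-complete.**

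## I. Introduction

An aggregator that charges EVs must meet every deadline while keeping its peak draw from the grid low. It learns its demand gradually, through predictions that improve during the day. The optimal competitive ratio measures the cost of this uncertainty. It is the best worst-case ratio that an online algorithm can guarantee between its own peak and the peak of a clairvoyant schedule.

Without predictions, this ratio is $e$ [2]. Zhao, Lin and Chen [1] asked for a systematic way of finding optimal online algorithms when predictions are available. For their 2-level increasing precision model (2-IPM) over $T$ slots, they reduced the optimal ratio to $O(T^2)$ convex programs. They also described all optimal algorithms by computable bounds on each decision, so that any heuristic can be *robustified* by clipping. Thus a fully adaptive game with many stages is solved exactly and efficiently.

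Real chargers have a maximum rate, which [1] does not model. A rate limit is a linear constraint, and the offline problem remains a flow problem. One may therefore hope that larger convex programs would handle it. We show that they cannot.

It is known that rate limits make earliest-deadline-first scheduling suboptimal [3], which has motivated resource-augmentation guarantees [4]. Those results do not address the complexity of finding the best algorithm for a given prediction. Several offline charging problems are NP-hard [5], whereas our offline problem is easy.

For general multi-stage problems, adjustable robust linear programming is NP-hard [6]. PSPACE-hardness is known for stochastic programs with decision-dependent probabilities [7], for robust problems with discrete decisions [8], [9], and for quantified linear implications [10]. Nondeterministic exponential lower bounds are classical for the theory of real addition [11], but that theory allows disjunction and negation. Our problems are convex, and the controller has no influence on the uncertainty.

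We make two contributions. First, we prove that multi-stage robust linear feasibility over a polytope is coNEXP-complete. Over a box, this problem is one linear program on the tree of extreme scenarios, so it lies in EXP. Our result shows that, unless EXP = NEXP, no such enumeration works for polytopes. The main idea is to make the *adversary* certify an exponentially long computation to a convex controller.

Second, we embed this game in EV charging under 2-IPM. Interval predictions cannot confine the adversary to a polytope, so we let the competitive ratio do it. Whenever the adversary leaves the polytope, the offline peak rises by enough to compensate the aggregator.

We use several classical tools: the encoding of a tape by real numbers [12], recursive halving of a computation [13], the simulation of circuits by linear programs [14], and, for approximation only, IP = PSPACE [15].

Section II states the model and the results. Section III treats linear games, and Section IV reduces them to EV charging. Section V covers approximation and robustification, and Section VI concludes.

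## II. System Model

### A. Model for Charging and Prediction

Time consists of slots $1,\dots,T$. Vehicles come in classes. Class $j$ has a window of consecutive slots, a per-vehicle energy demand $\alpha_j$ not exceeding the window length, and a real *mass* $N_j\ge0$, which is its number of vehicles. Every charger delivers at most one unit per slot. A schedule gives class $j$ the energy $y_{j,t}$ in each slot $t$ of its window, subject to

$$0\le y_{j,t}\le N_j,\qquad \sum_t y_{j,t}=\alpha_jN_j. \tag{1}$$

The net load $b_t$ is the background demand minus the renewable supply. The peak of a schedule is $\max_t(b_t+\sum_jy_{j,t})^+$, where $x^+=\max\{x,0\}$. Deleting the constraint $y_{j,t}\le N_j$ gives the model of [1].

Under **2-IPM**, each $N_j$ and each $b_t$ lies in an interval that is known day-ahead. At a prescribed slot before its arrival, an intra-day prediction gives a subinterval of prescribed maximum width that contains it. The prediction is *exact* if this width is zero. The true value is revealed on arrival.

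A realization $Z$ lists all true values and predictions, and the possible realizations form a polytope $\mathcal Z$. In the more general **polyhedral model**, $\mathcal Z$ is any nonempty polytope given by inequalities, and each coordinate is revealed at a prescribed time. All input data are rational, and the slots are listed explicitly.

### B. Objective

Let $E^*_{\rm off}(Z)$ be the least peak of any schedule for $Z$. An online algorithm uses only revealed information. It is $\eta$-competitive if its peak is at most $\eta E^*_{\rm off}(Z)$ for every $Z\in\mathcal Z$. Let $\eta^*$ be the infimum of such $\eta\ge1$; it is attained when finite (Appendix A). Randomization does not help, because the mean of a random schedule is a schedule whose peak is at most the expected peak.

The problem **RATIO** asks, given an instance and a rational $\eta\ge1$, whether an $\eta$-competitive online algorithm exists.

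### C. A Motivating Example

Two vehicles arrive in slot 1. The first needs one unit by slot 2, and the second needs two units by slot 4. The net load is either $(1,2,0,0)$ or $(1,0,2,2)$, and the offline peak is 2 in both cases.

At peak 2, slot 1 has room for one unit. In the first case that unit must go to the first vehicle. In the second case the rate limit forces it to go to the second vehicle. Without the limit, serving the first vehicle would be correct in both cases.

Thus the division of energy among vehicles becomes a real decision, which later loads can test. Our reduction uses such divisions as memory.

### D. Main Results

NEXP is nondeterministic time $2^{n^{O(1)}}$, and coNEXP is the class of complements of its languages.

**Theorem 1:** RATIO is coNEXP-complete, both under 2-IPM and in the polyhedral model. Under 2-IPM, hardness holds with $\eta=1$, a known net load $b\ge0$, and exact intra-day predictions.

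By the nondeterministic time hierarchy theorem [17], RATIO is therefore in neither NP nor coNP. In particular, it has no polynomial-time reduction to mixed-integer linear programming.

**Theorem 2:** Multi-stage robust linear feasibility with polyhedral uncertainty, as defined in Section III-A, is coNEXP-complete when the number of stages is part of the input.

**Theorem 3:** Consider 2-IPM instances with a known net load, exact intra-day predictions and $E^*_{\rm off}>0$.

(a) For some polynomial $p$, it is PSPACE-hard to distinguish $\eta^*=1$ from $\eta^*\ge1+1/p(T)$, even if $b\ge0$.

(b) If $b$ may be negative, then for every fixed positive integer $\kappa$ it is PSPACE-hard to distinguish $\eta^*=1$ from $\eta^*\ge T^\kappa$.

**Theorem 4:** There is a constant $\epsilon_0>0$ such that no polynomial-time procedure computes, to additive accuracy $\epsilon_0$, the decisions of an $\eta^*$-competitive algorithm in the first two slots. This holds under 2-IPM even with the promise that $\eta^*=1$.

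*Remark 1:* The comparison with the offline peak is essential. Under 2-IPM, deciding whether a *fixed* peak can be guaranteed is easy: schedule the upper ends of all intervals, and scale each class down on arrival.

## III. Fundamental Limit of Multi-Stage Linear Games

### A. Linear Games

In a *linear game*, an adversary chooses the coordinates of a vector $z$ and a controller chooses those of a vector $x$, in a prescribed interleaved order. All coordinates lie in $[0,1]$. The game specifies affine functions $g_s(z)$ and $h_i(x,z)$. Define

$$\operatorname{viol}(z)=\max\{0,\max_s g_s(z)\},\qquad U=\{z:\operatorname{viol}(z)=0\}.$$

We assume $U\neq\emptyset$ and call its points *legal*. A *policy* chooses each coordinate of $x$ as a function of the preceding coordinates of $z$.

The game is *won* if some policy satisfies $h_i\le0$ for all $i$ and all $z\in U$. Deciding this is the problem of Theorem 2. The game is *$K$-won* if some policy satisfies $h_i\le K\operatorname{viol}(z)$ for all $i$ and all $z$ in the cube. A $K$-won game is won.

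A game is *$a$-tame* if two conditions hold:

- The coefficients of the variables in all $g_s$ and $h_i$ are integers of absolute value at most $a$.
- Each inequality $h_i\le0$, taken alone, has a solution in the cube.

**Lemma 5:** Deciding whether a linear game is won is in coNEXP. So is RATIO in the polyhedral model.

*Proof:* See Appendix A. ■

### B. Computation as a Path of Least Cost

The next lemma adapts the simulation of [12] so that it remains sound for every real witness $w$.

**Lemma 6:** For each $L\in\mathrm{NEXP}$ there are a dimension $d$, a rational matrix $A$, a rational vector $c$ and a coordinate "out" with the following property. From a word $\omega$ one can compute, in polynomial time, an integer $n\ge1$ in unary and an affine map $u_0:[0,1]\to[0,1]^d$ whose slope does not depend on $\omega$. For every $w\in[0,1]$, the trajectory

$$u^*_0=u_0(w),\qquad u^*_t=(Au^*_{t-1}+c)^+ \tag{2}$$

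stays in $[0,1]^d$. Moreover, $\omega\in L$ if and only if $\operatorname{out}(u^*_{2^n})>0$ for some $w$.

If $L\in\mathrm{EXP}$, one can also arrange that for $w=0$ this output equals a constant $\gamma>0$ when $\omega\in L$, and equals 0 otherwise.

*Proof:* See Appendix B. ■

Let $\lambda=1/\big(4(d+1+\sum_{i,j}|A_{ij}|)\big)$ and $J(u)=\sum_{t=1}^{2^n}\lambda^t\,\mathbf 1\cdot u_t$.

**Lemma 7:** Let $u_0=u_0^*$ and $u_t\ge0$ for all $t$. Then:

(a) $J(u^*)\le J(u)+\sum_t\|(Au_{t-1}+c-u_t)^+\|_1$.

(b) If $u_t\ge Au_{t-1}+c$ for all $t$ and $J(u)\le J(u^*)$, then $u=u^*$.

*Proof:* Put $\psi_{2^n+1}=0$. Going backwards, let $\chi_t=\mathbf 1+\lambda A^{\mathsf T}\psi_{t+1}$. Let $\psi_{t,j}=\chi_{t,j}$ if $u^*_{t,j}>0$, and $\psi_{t,j}=0$ otherwise. By induction, all entries of $\chi_t$ lie in $[1/2,3/2]$. We have

$$J(u)-J(u^*)=\sum_{t=1}^{2^n}\lambda^t\big[\psi_t\cdot(u_t-Au_{t-1}-c)+(\chi_t-\psi_t)\cdot u_t\big].$$

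Indeed, on both sides the coefficient of $u_t$ is $\lambda^t\mathbf 1$ for $t\ge1$, and both sides vanish at $u^*$. Part (a) follows because $0\le\lambda^t\psi_t\le\mathbf 1$.

In (b), every term is nonnegative, so every term is zero. Hence each $u_{t,j}$ equals either $0$ or $(Au_{t-1}+c)_j$. Since it is at least both, $u$ satisfies (2). ■

A *state* is a point $v=(u,G)\in[0,1]^{d+1}$, where $G$ bounds the remaining cost. A pair of states $((u,G),(u',G'))$ is a *valid step* if

$$u'\ge Au+c,\qquad G\ge\lambda(\mathbf 1\cdot u'+G'). \tag{3}$$

The *true path* consists of the states $(u_t^*,\sum_{s=t+1}^{2^n}\lambda^{s-t}\mathbf 1\cdot u^*_s)$ for $0\le t\le2^n$. Their last coordinates are at most $d\lambda/(1-\lambda)\le1$, and all steps are valid.

Let $\varphi(v,v')$ be the sum of the violations of the $d+1$ inequalities (3). For states $p,q$ define

$$W_r(p,q)=\min\Big\{1,\ \min\sum_{t=1}^{2^r}\varphi(v_{t-1},v_t)\Big\},$$

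where the inner minimum is over all sequences of states with $v_0=p$ and $v_{2^r}=q$. Concatenating sequences gives, for every state $\mu$,

$$W_r(p,q)\le W_{r-1}(p,\mu)+W_{r-1}(\mu,q). \tag{4}$$

Moving the endpoints changes at most two terms of the sum. Hence all $W_r$ are $M$-Lipschitz in the maximum norm, for an integer $M$ that depends only on $A$ and $c$.

Along any sequence starting at $p=(u_0(w),G)$, iterating the last inequality of (3) shows that $J(u)$ is at most $G$ plus the total violation of that inequality. Together with Lemma 7(a) and $J(u^*)\le1$, this gives

$$J(u^*)\le G+W_n(p,q)\quad\text{for every state } q. \tag{5}$$

### C. Making the Adversary Certify a Computation

In our game, the adversary announces a witness and claims a cost for its computation. The controller must exhibit a rejecting path that is no more expensive. If the claim is too low, the controller covers the difference with a *debt*. It then passes the debt to the parts of the adversary's path that cannot be completed.

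**Proposition 8:** For each $L\in\mathrm{NEXP}$ there are constants $a,K$ and a polynomial-time map from words $\omega$ to $a$-tame games such that the game is $K$-won if $\omega\notin L$, and is not won if $\omega\in L$.

*Proof:* For $\zeta\in[0,1]$, call $(p',q')$ a *$\zeta$-half* of $(p,\mu,q)$ if

$$\|(p',q')-(p,\mu)\|_\infty\le\zeta,\qquad\|(p',q')-(\mu,q)\|_\infty\le1-\zeta .$$

These conditions are linear inequalities. The game has stages $0,\dots,n$, and the adversary moves first in each. The midpoints $\mu_i,\hat\mu_i$ and the shares $\delta_i^0,\delta_i^1$ below are omitted at stage $n$.

*The adversary.* At stage 0 it reveals $w$, $G$ and states $\mu_0,q_0$. Write $p_0=(u_0(w),G)$. At stage $i\ge1$ it reveals $\zeta_i$ and states $p_i,\mu_i,q_i$. Its play is legal if each $(p_i,q_i)$ is a $\zeta_i$-half of $(p_{i-1},\mu_{i-1},q_{i-1})$, and $(p_n,q_n)$ is a valid step.

*The controller.* At stage 0 it chooses $\hat G,\hat\mu_0,\hat q_0$ with $\operatorname{out}(\hat q_0)=0$. Write $\hat p_0=(u_0(w),\hat G)$. At stage $i\ge1$ it chooses $\hat p_i,\hat\mu_i,\hat q_i$, where $(\hat p_i,\hat q_i)$ must be a $\zeta_i$-half of its previous triple. The pair $(\hat p_n,\hat q_n)$ must be a valid step. At each stage it also chooses a debt $\delta_i$ and shares $\delta_i^0,\delta_i^1$, subject to

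$$\hat G\le G+\delta_0,\qquad\delta_i\le\delta_i^0+\delta_i^1,\qquad\delta_n\le0, \tag{6}$$

$$\delta_i\ge\delta_{i-1}^0-M\zeta_i,\qquad\delta_i\ge\delta_{i-1}^1-M(1-\zeta_i). \tag{7}$$

The coefficients of the variables come from a fixed finite set of rationals, and each controller constraint is satisfiable on its own. Multiplying all constraints by a common denominator therefore makes the game tame.

Call a play *honest* if $\zeta\in\{0,1\}^n$ and the adversary reports the true path at the ends and midpoints of the dyadic intervals selected by $\zeta$. Honest plays are legal.

*Suppose $\omega\in L$.* Fix a witness $w$ with positive output, and assume that a winning policy exists. Consider the honest plays, in which $G=J(u^*)$.

If $\delta_{i-1}>0$, then one of its shares is positive, and the corresponding choice of $\zeta_i$ forces $\delta_i>0$. Since $\delta_n\le0$ in every play, we must have $\delta_0=0$. Hence $\hat G\le J(u^*)$.

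By causality, each $\hat\mu_i$ depends only on $\zeta_1,\dots,\zeta_i$. The controller's answers in all honest plays therefore assemble into one path of $2^n$ valid steps from $\hat p_0$ to $\hat q_0$. Its cost is at most $\hat G$, so by Lemma 7(b) its $u$-part is $u^*$. This contradicts $\operatorname{out}(\hat q_0)=0$.

*Suppose $\omega\notin L$.* We define a policy on the whole cube. Given $w$, the controller computes the true path, whose output is 0. It considers a random nested sequence of dyadic intervals that takes the right half at step $i$ with probability $\zeta_i$, independently of earlier steps. It lets $\hat p_i,\hat\mu_i,\hat q_i$ be the expected states of the true path at the left end, midpoint and right end of the $i$-th interval. Then $\hat G=J(u^*)$ and

$$(\hat p_i,\hat q_i)=(1-\zeta_i)(\hat p_{i-1},\hat\mu_{i-1})+\zeta_i(\hat\mu_{i-1},\hat q_{i-1}),$$

which is a $\zeta_i$-half. The last pair is an average of valid steps, so it is valid.

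For the debts, the controller takes

$$\delta_i=W_{n-i}(p_i,q_i),\qquad\delta_i^0=W_{n-i-1}(p_i,\mu_i),\qquad\delta_i^1=W_{n-i-1}(\mu_i,q_i).$$

The first two constraints of (6) hold by (5) and (4). The third is violated by at most $\varphi(p_n,q_n)\le(d+1)\operatorname{viol}(z)$. By the Lipschitz bound, (7) is violated by at most $M\operatorname{viol}(z)$. Thus the game is $K$-won with $K=\max\{M,d+1\}$. ■

Lemma 5 and Proposition 8 prove Theorem 2.

## IV. From Linear Games to EV Charging

Fix a target peak $P>0$. We describe each slot by its *room* $P-b_t$. The rooms and the horizon will not depend on $P$.

**Proposition 9:** Given an $a$-tame game, an integer $K\ge1$ and a rational $P>0$, one can construct a 2-IPM instance in time polynomial in the input size, $a$ and $K$. It has a known net load, exact intra-day predictions, and $E^*_{\rm off}\ge P$ throughout. Moreover:

(a) If the game is $K$-won, then $\eta^*=1$.

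(b) If a $(1+\epsilon/P)$-competitive algorithm exists, where $\epsilon\ge0$, then some policy satisfies $h_i\le4T^4\epsilon$ for all $i$ and all $z\in U$.

The proof occupies this section.

### A. Rewriting the Constraints as Tests

Append to the order $a$ controller copies of every variable of either player. Let $x_1,\dots,x_\nu$ now denote all controller variables, in order, and put $m=2\nu$. Define the *literals* $\ell_{2j-1}=x_j$ and $\ell_{2j}=1-x_j$. We replace the constraints by *tests*

$$\sum_{e\in B_i}\ell_e\le c_i(z),\qquad i=1,\dots,k, \tag{8}$$

of four kinds.

1. For a copy $x'$ of $z_j$, use $x'\le z_j$ and $1-x'\le1-z_j$.
2. For a copy $x'$ of $x_j$, use $x'+(1-x_j)\le1$ and $x_j+(1-x')\le1$.
3. In each original constraint, replace a term with coefficient $r>0$ by $r$ distinct copies. Replace a term with coefficient $r<0$ by $|r|$ complemented copies, and adjust the constant. Tameness makes the resulting right side nonnegative. If it exceeds $m$, the constraint is vacuous and is dropped.
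4. For each $j$, add the *pair test* $\ell_{2j-1}+\ell_{2j}\le1$.

We have $0\le c_i(z)\le m$ on the cube. Each single test can be satisfied for any $z$: pair tests always hold, and in any other test all literals can be set to zero.

### B. Storing and Testing Decisions

We first build an instance with uncertain rooms. It has $m$ *literal vehicles*, each of mass 1 and demand $m+k$. Vehicle $e$ arrives in slot $e$.

*Storing.* For $j=1,\dots,\nu$, slots $2j-1$ and $2j$ both have room $2j-1$. The adversary's variables between $x_{j-1}$ and $x_j$ are announced in slot $2j-1$. The *shortfall* of vehicle $e$ is

$$r_e=\sum_{t=e}^m(1-y_{e,t}).$$

After slot $m$, this vehicle still needs $k+e-1+r_e$ units.

To *store* $x$, charge all present vehicles at full rate, except that in slot $2j$ vehicles $2j-1$ and $2j$ receive $1-x_j$ and $x_j$, respectively. This respects the rooms and gives $r_e=\ell_e$.

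*Testing.* Slot $m+1$ has room 0, which ensures $E^*_{\rm off}\ge P$. In this slot a probability vector $\theta\in\mathbb R^k$ is announced. Put $\beta_e=\sum_{i:e\in B_i}\theta_i$. There follow $\tau=2(k+m)$ *test slots*, in consecutive pairs with rooms

$$\big(c_i(z)+m(1-\theta_i),\ m\theta_i\big)\quad(i=1,\dots,k),\qquad\big(m(1-\beta_e),\ m\beta_e\big)\quad(e=1,\dots,m). \tag{9}$$

The deadline of vehicle $e$ is the first slot of the $e$-th pair in the second group.

Suppose that $\theta$ is concentrated on test $i$. Call the first slot of the $i$-th pair in the first group the *pool*; it has room $c_i(z)$. Apart from the pool, each pair contains exactly one *open* slot, of room at least $m$, and the remaining test slots have room 0. Vehicle $e$ sees $k+e-1$ open slots if $e\in B_i$, and $k+e$ open slots otherwise.

After storing $x$, charge each vehicle fully in its first $k+e-1$ open slots. Give it the remaining $\ell_e$ in the pool if $e\in B_i$, and in its last slot otherwise. The only room that can be exceeded is that of the pool, and the excess is the violation of test $i$.

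For general $\theta$, average these schedules with weights $\theta_i$. Since (9) is affine in $\theta$, the *overflow*, meaning the total excess over all rooms, is at most the largest violation of (8). Offline, we may store a different $x$ for each test before averaging. Hence **for every $(z,\theta)$ there is an offline schedule with no overflow.**

We now let the uncertain quantities vary independently. Write the room of test slot $t$ as $2m-\xi_t$. Let $\xi$ consist of $z$, of $\theta\in[0,1]^k$, and of the loads $\xi_t\in[0,2m]$. All coordinates other than $z$ are announced in slot $m+1$.

Call $\xi$ legal if $z\in U$, $\sum_i\theta_i=1$, and the rooms equal (9). Extend the list $g_s$ so that legality reads $g_s(\xi)\le0$ for $s=1,\dots,S$, with $g_1\equiv0$. The coefficients are integers bounded by $a'=\max\{a,m\}$. Define $\operatorname{viol}(\xi)$ from this list.

**Lemma 10:** If the game is $K$-won, some online schedule has overflow at most $K'\operatorname{viol}(\xi)$ for every $\xi$ in the box, where $K'=K+\tau(m+1)$. All of its overflow occurs in test slots.

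*Proof:* Store the values of the given policy, with exact copies. Choose a probability vector $\theta'$ with $\|\theta'-\theta\|_1=|\sum_i\theta_i-1|$, and use the averaged schedule for $(z,\theta')$. Against the rooms (9) for $(z,\theta')$, its overflow is at most $K\operatorname{viol}(\xi)$. Each actual room differs from these by at most $(m+1)\operatorname{viol}(\xi)$. ■

### C. Enforcing Legality through the Offline Peak

We next turn the coordinates of $\xi$ into masses, and make every illegal $\xi$ pay for its own overflow.

Let $H$ be the sum of the upper bounds of all coordinates. Add one more coordinate in $[0,H]$, also announced in slot $m+1$. Let $F$ be the resulting number of coordinates, and put $\Delta(\xi)=\sum_{f=1}^F\xi_f-H$. Every legal point can be extended to have $\Delta=0$. With $\Gamma=5a'SK'$, define

$$Q_0=0,\qquad Q_s=g_s+3a's\,\Delta\quad(1\le s\le S),\qquad Q_{S+1}=\Gamma\Delta .$$

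The coefficient $n_{f,s}$ of $\xi_f$ in $Q_s-Q_{s-1}$ is a positive integer. We rebuild the slots after $m+1$ as follows.

*Slots.* Each coordinate $f$ gets a *segment* of consecutive slots. If $f$ is the load of a test slot, its segment begins with that test slot, and these segments keep their original order. Every segment also contains $n_{f,s}$ new slots of *level* $s$, for each $s=1,\dots,S+1$. After all segments, add $\Gamma F$ further slots of level $S+1$. Move the deadline of each literal vehicle to the end of the segment that contains it.

Let $n_s$, $n_{\le s}$ and $n_{>s}$ count the slots of level $s$, of levels at most $s$, and of levels above $s$. Test slots have no level. Then

$$n_{\le1}=3a'F,\qquad n_{\le S}\le4a'SF,\qquad n_{\le S+1}=2\Gamma F. \tag{10}$$

*Rooms.* Let $\bar Q$ be an integer upper bound on all $|Q_s|$ over the box, chosen as small as possible, and put $R=2H+\bar Q(2\Gamma F+3)$. A slot of level $s$ has room $(2s-1)R$. A test slot has room $2m+2R(S+1)$. All rooms are now known day-ahead.

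*Rigid classes.* For each $f$ there is a class of mass $\xi_f$ whose window is segment $f$ and whose per-vehicle demand equals the window length. It draws exactly $\xi_f$ in every slot of its segment.

These masses are the only uncertain quantities. Their ranges are the day-ahead intervals, and their announcements are exact intra-day predictions. The rigid classes have distinct arrival slots, all later than $m+1$, so this is a 2-IPM instance.

*Fleets.* For $s=1,\dots,S+1$, fleet $s$ is a class of mass $2R$ whose window consists of all slots after $m+1$. Its total demand is

$$2R(\tau+n_{>s})+D_s,\qquad D_s=Rn_s+Q_s(0)-Q_{s-1}(0)\in[0,2Rn_s].$$

It is meant to charge fully in the test slots and above level $s$, and to obtain the remaining $D_s$ at level $s$. By the definition of $n_{f,s}$,

$$D_s+(\text{rigid load on level }s)=Rn_s+Q_s(\xi)-Q_{s-1}(\xi). \tag{11}$$

Define $\rho(\xi)=\max\{0,\max_{1\le s\le S}Q_s(\xi)/n_{\le s}\}$.

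**Lemma 11:** For every $\xi$ in the box:

(a) $E^*_{\rm off}\ge P+\rho(\xi)$.

(b) Any schedule for Section IV-B whose overflow is at most $K'\operatorname{viol}(\xi)$, and is confined to test slots, extends to a schedule of peak at most $P+\rho(\xi)$. The extension leaves slots $1,\dots,m+1$ unchanged.

*Proof:* (a) Consider the slots of levels at most $s$. By its rate limit, each fleet $s'\le s$ must receive at least $D_{s'}+2R(n_{\le s}-n_{\le s'})$ in them. By (11), these amounts and the rigid loads sum to

$$\sum_{s'\le s}(2s'-1)Rn_{s'}+Q_s(\xi). \tag{12}$$

The first term is the total room of these slots. Hence one of them has load at least $P+Q_s(\xi)/n_{\le s}$.

(b) Put $\sigma_0=0$ and $\sigma_s=\rho\,n_{\le s}-Q_s(\xi)$. Then $\sigma_s\ge0$ for $s\le S$, and the case $s=1$ gives $\Delta\le F\rho$. By (10),

$$\sigma_{S+1}=\Gamma(2F\rho-\Delta)\ge\Gamma\big(F\rho+(-\Delta)^+\big),$$

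$$g_s=Q_s-3a's\Delta\le4a'S\big(F\rho+(-\Delta)^+\big)\qquad(s\le S).$$

Consequently

$$\sigma_{S+1}\ge K'\operatorname{viol}(\xi). \tag{13}$$

Allow the peak $P+\rho$. Serve the rigid classes, and charge each fleet $s$ fully in the test slots and above level $s$. This leaves at least $2m-\xi_t$ for the literal vehicles in test slot $t$.

A slot of level $s$ in segment $f$ has $R+\rho-\xi_f$ left, and a slot outside the segments has $R+\rho$ left. These amounts lie in $[R/2,2R]$, so a fleet may take any part of them without exceeding its rate. By (11), the total left on level $s$ is

$$(D_s-\sigma_{s-1})+\sigma_s .$$

Here $D_s\ge R-2\bar Q\ge\bar Q(2\Gamma F+1)\ge\sigma_{s-1}$, because $\rho\le\bar Q$. For each $s\le S$, give $D_s-\sigma_{s-1}$ of this total to fleet $s$ and $\sigma_s$ to fleet $s+1$.

Move the overflow of each test slot to a slot of level $S+1$ in the same segment. This respects windows and rates, and it fits because the amount is at most $m\le R/2$. By (13), level $S+1$ still has room for the $D_{S+1}-\sigma_S$ units that fleet $S+1$ needs. All demands are now met. ■

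### D. Completing the Reduction

*Proof of Proposition 9:* (a) Apply Lemma 11(b) to the schedule of Lemma 10. The result is online, because all of $\xi$ is known in slot $m+1$. By Lemma 11(a), it is 1-competitive.

(b) Fix $z\in U$ and a test $i$. Let $\xi$ be the legal point with this $z$, with $\theta$ concentrated on $i$, and with $\Delta=0$. Then $\rho=0$. Applying Lemma 11(b) to the offline schedule without overflow gives $E^*_{\rm off}=P$. The given algorithm therefore exceeds no room by more than $\epsilon$. Its shortfalls $r_e$ depend on $z$ but not on $i$.

Consider all slots after $m$ other than the open test slots. Each fleet receives at most $2R$ in each open slot, and must receive the rest of its demand in the slots under consideration. Since $Q_{S+1}(\xi)=0$, the calculation (12) with $s=S+1$ shows that the fleets and rigid classes need all the room of these slots except $c_i(z)$. Each vehicle $e\in B_i$ needs at least $r_e$ in them. Thus, with $\epsilon'=T\epsilon$,

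$$\sum_{e\in B_i}r_e\le c_i(z)+\epsilon'\qquad\text{for all } i. \tag{14}$$

Define $x_j=1-y_{2j-1,\,2j}\in[0,1]$. By the timing of the announcements, this is a policy. Clearly $\ell_{2j-1}\le r_{2j-1}$.

Each even slot up to $m$ creates a total shortfall of at least $1-\epsilon$. The first $2j-2$ vehicles have therefore accumulated at least $(j-1)(1-\epsilon)$ by slot $2j-2$. The pair tests in (14) bound their final total by $(j-1)(1+\epsilon')$. Hence they account for at most $2(j-1)\epsilon'$ of the shortfall in slot $2j$, and

$$r_{2j}\ge1-\epsilon-2(j-1)\epsilon'-x_j\ge\ell_{2j}-m\epsilon'.$$

By (14), the policy violates each test by at most $(m^2+1)\epsilon'$. In particular, each copy is within this distance of its original. Every original constraint is therefore violated by at most $(m+1)(m^2+1)\epsilon'\le4T^4\epsilon$. ■

*Proof of Theorem 1:* Membership is Lemma 5. For hardness, apply Proposition 9 to the game of Proposition 8, with $P$ equal to the largest room, so that $b\ge0$. If $\omega\notin L$, part (a) gives a 1-competitive algorithm. If $\omega\in L$, part (b) with $\epsilon=0$ shows that none exists. ■

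## V. Approximation and Robustification

### A. Approximating the Price of Uncertainty

The computation in Section III uses exponentially many bits of precision. We now show that the problem remains hard at low precision.

We use the following consequence of Shamir's public-coin protocol [15], phrased as a game against nature [16]. For each $L\in\mathrm{PSPACE}$, a word $\omega$ can be mapped in polynomial time to a CNF formula whose variables $z_1,\dots,z_n$ are set in order, each either by a prover or by a fair coin. The prover's best probability of satisfying the formula is at least $2/3$ if $\omega\in L$, and at most $1/3$ otherwise. To obtain the formula, let the prover supply the gate values of the verifier's final computation.

*Proof of Theorem 3:* Let the formula have $q$ clauses. Define a 2-tame game in which $U$ is the whole cube. The controller first chooses $\delta_0\ge2/3$, and it chooses $\delta_t$ after seeing $z_t$. The constraints are as follows.

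- If the prover sets $z_t$, require $\delta_t\ge\delta_{t-1}$.
- If a coin sets $z_t$, the controller chooses $\delta^0_t,\delta^1_t$ before seeing it. Require $\delta^0_t+\delta^1_t\ge2\delta_{t-1}$, $\ \delta_t\ge\delta_t^0-z_t$ and $\delta_t\ge\delta_t^1-(1-z_t)$.
- At the end, the controller chooses $f_C$ for each clause $C$. Require $f_C\le1-\ell(z)$ for every literal $\ell$ of $C$, and $\delta_n\le\sum_Cf_C$.

Suppose $\omega\notin L$. On Boolean plays, let $\delta_t$ be the failure probability of an optimal prover given $z_1,\dots,z_t$. Let $\delta_t^0,\delta_t^1$ be its two possible values, and let $f_C$ indicate that $C$ is false. All constraints hold. Averaging over independent roundings of the coordinates extends this policy to the cube, so the game is 1-won.

Suppose $\omega\in L$, and let a policy violate each constraint by at most $\epsilon_1$. Play an optimal prover with fair coins. Each step lowers $\mathbb E\delta_t$ by at most $2\epsilon_1$, and $\delta_n\le(q+1)\epsilon_1$ whenever the formula is satisfied. Hence

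$$\tfrac23-(2n+1)\epsilon_1\le\mathbb E\delta_n\le\tfrac13+(q+1)\epsilon_1,$$

which gives $\epsilon_1\ge1/(3(2n+q+2))$.

Apply Proposition 9. Its horizon satisfies $T\ge m\ge2n+q+2$. Put $\epsilon=1/(13T^5)$. Then $\eta^*=1$ if $\omega\notin L$, and $\eta^*\ge1+\epsilon/P$ if $\omega\in L$. For this game $H$, $\bar Q$ and $R$, and hence all rooms, are bounded by a polynomial in $T$. Taking $P$ to be the largest room proves (a). Taking $P=\epsilon T^{-\kappa}$ proves (b). ■

### B. No Efficient Exact Robustification

*Proof of Theorem 4:* Take $L\in\mathrm{EXP}\setminus\mathrm P$, which exists by the time hierarchy theorem [17]. In the game of Proposition 8, fix $w=0$. Replace the constraint $\operatorname{out}(\hat q_0)=0$ by $\operatorname{out}(\hat q_0)=x_1$, where $x_1$ is a new controller variable chosen before everything else.

With $x_1$ equal to the true output, the policy in that proof shows that the game is $K$-won for every $\omega$. The argument with honest plays shows that *every* winning policy sets $x_1$ to the true output. By Lemma 6, this is $\gamma$ if $\omega\in L$, and 0 otherwise.

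The instance of Proposition 9 therefore has $\eta^*=1$. By the proof of part (b), every 1-competitive algorithm has $y_{1,2}=1-x_1$. Nothing uncertain is revealed in the first two slots. Computing this decision within $\epsilon_0=\gamma/3$ in polynomial time would thus put $L$ in P. ■

In particular, no polynomial-time procedure can convert an efficient heuristic into an exactly optimal algorithm on all rate-limited instances.

## VI. Conclusion

Without a charging-rate limit, the optimal competitive ratio under interval predictions is given by convex programs [1]. With one common limit, deciding whether a ratio is achievable is coNEXP-complete. The limit lets the division of energy among vehicles store arbitrary decisions, and the offline benchmark lets independent intervals express linear constraints on the adversary.

These are worst-case results. The hard instances have long horizons, real-valued masses and some vehicles with no laxity. For nonnegative net load, our results rule out a fully polynomial approximation scheme unless P = PSPACE. They leave open whether $\eta^*$ can be approximated within $1+\epsilon$ in polynomial time for each fixed $\epsilon$.

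## Appendix

### A. Proof of Lemma 5

Group the moves into stages $1,\dots,n$, each consisting of an adversary block followed by a controller block. Let $\nu$ be the number of controller variables, and let $\pi_t$ be the projection onto the first $t$ controller blocks.

For $z\in U$, let $X_n(z)$ be the set of $x$ in the cube that satisfy all constraints. For a prefix $\zeta$ of length $t<n$ of a legal play, define

$$X_t(\zeta)=\bigcap_{\zeta'}\pi_tX_{t+1}(\zeta'),$$

where $\zeta'$ ranges over the one-stage extensions of $\zeta$ that are also prefixes of legal plays. These sets are compact and convex. A winning policy stays in them, by backward induction. Conversely, if $X_0\neq\emptyset$, choosing successive blocks inside them gives a winning policy. So the game is won exactly when $X_0\ne\emptyset$.

For a finite tree of such extensions, define the same sets using only the children in the tree.

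*Claim.* If a compact convex set $C$ misses $X_t(\zeta)$, then it also misses the corresponding set of some $(\nu+1)$-ary tree rooted at $\zeta$.

We use backward induction, the case $t=n$ being trivial. By Helly's theorem for compact convex sets in dimension at most $\nu$, there are extensions $\zeta_1,\dots,\zeta_{\nu+1}$, possibly repeated, with

$$C\cap\bigcap_j\pi_tX_{t+1}(\zeta_j)=\emptyset .$$

Replace the sets $X_{t+1}(\zeta_j)$ by tree versions one at a time. At step $j$, consider the points of the cube whose projection lies in $C$ and in the projections of all the other current sets. They form a compact convex set that misses $X_{t+1}(\zeta_j)$. The induction hypothesis gives a tree for $\zeta_j$ that keeps the intersection empty. This proves the claim.

Hence the game is lost if and only if the complete $(\nu+1)$-ary tree of depth $n$ has a labeling $\mathbf z$ by adversary moves, legal along every path, for which a system

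$$\mathbf M\mathbf x\le\mathbf b+\mathbf B\mathbf z$$

is infeasible. Here $\mathbf x$ contains one controller block per node, and the system lists the cube bounds and the constraints along all paths. It has exponential size, and $\mathbf M,\mathbf b,\mathbf B$ do not depend on the labeling.

By Farkas' lemma, the system is infeasible exactly when $\mathbf y\cdot(\mathbf b+\mathbf B\mathbf z)<0$ for some vertex $\mathbf y$ of

$$\{\mathbf y\ge0:\ \mathbf M^{\mathsf T}\mathbf y=0,\ \mathbf 1\cdot\mathbf y=1\}.$$

Such a vertex has exponential bit length. Guess it, and minimize $\mathbf y\cdot(\mathbf b+\mathbf B\mathbf z)$ over the legal labelings by linear programming. This recognizes lost games in nondeterministic exponential time.

To express RATIO as a linear game, add a last stage. In it the adversary reveals an offline schedule for $Z$ and a number $o\ge0$ that is at least the load of that schedule in every slot. The controller must satisfy (1) and $b_t+\sum_jy_{j,t}\le\eta o$ for all $t$. The least legal $o$ is $E^*_{\rm off}(Z)$, and all variables can be bounded and rescaled to $[0,1]$. So this game is won exactly when an $\eta$-competitive algorithm exists.

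Finally, the strict Farkas inequality persists when $\eta$ increases slightly. The set of achievable ratios is therefore closed, and a finite $\eta^*$ is attained. ■

### B. Proof of Lemma 6

Take a one-tape nondeterministic machine for $L$ that runs in time $2^{\operatorname{poly}(|\omega|)}$. After encoding the input, we may assume that its alphabet is $\{0,1\}$ with blank 0, that it uses one choice bit per step, and that its halting states are absorbing. Write $\operatorname{cl}(x)=(x^+-(x-1)^+)^+$ for clipping to $[0,1]$, applied coordinatewise.

*Configurations.* Encode a stack of bits $\beta_1,\beta_2,\dots$ by $s=\sum_i2\beta_i3^{-i}$. Its top bit is $\operatorname{cl}(3s-1)$. Popping a bit $\beta$ gives $3s-2\beta$, and pushing $\beta$ gives $(s+2\beta)/3$. A configuration $C$ consists of the indicator vector of the state and two stacks, for the two halves of the tape.

A *case* $r$ specifies the state, the two top bits and the choice bit $\beta$. In each case, the next configuration is an affine function $f_r(C)$. The indicator of the case is $I_r=\operatorname{cl}(\iota_1+\dots+\iota_4-3)$, where $\iota_1$ is the coordinate of its state and each other $\iota_j$ is the relevant bit or its complement. Define

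$$\Psi(C,\beta)=\operatorname{cl}\Big(\sum_r\operatorname{cl}\big(\operatorname{cl}(f_r(C))+(I_r-1)\mathbf 1\big)\Big).$$

On a genuine configuration and a bit, $\Psi$ performs one step of the machine. On arbitrary arguments, for some integer $\Lambda$,

$$\|\Psi(C,\beta)-\Psi(C',\beta')\|_\infty\le\Lambda\big(\|C-C'\|_\infty+|\beta-\beta'|\big).$$

*Witnesses.* Add a witness register $w$, an error register $\varepsilon$ and an output register $o$. With $\beta=\operatorname{cl}(3w-1)$, let

$$\Phi(C,w,\varepsilon,o)=\Big(\Psi(C,\beta),\ \operatorname{cl}(3w-2\beta),\ \operatorname{cl}\big(\Lambda(\varepsilon+\min\{\beta,1-\beta\})\big),\ \operatorname{cl}(C_{\rm acc}-\varepsilon)\Big),$$

where $C_{\rm acc}$ is the coordinate of the accepting state. Start from the initial configuration for $\omega$, with $\varepsilon=o=0$.

If $\omega\in L$, let $w$ encode the choices of an accepting run as a stack. Then $\varepsilon$ stays 0, and $o=1$ at all times after acceptance.

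If $\omega\notin L$, take any $w\in[0,1]$. Round each extracted $\beta$ to a nearest bit, and let $\bar C_t$ be the genuine run with these choices. The Lipschitz bound and induction give $\|C_t-\bar C_t\|_\infty\le\varepsilon_t$. That run never accepts, so $C_{t,\rm acc}\le\varepsilon_t$, and $o$ is always 0.

For a deterministic machine and $w=0$, we have $\varepsilon=0$ throughout, and $o$ eventually equals the answer.

*One affine map.* Since $\min\{\beta,1-\beta\}=\beta-(2\beta-1)^+$, the map $\Phi$ is built from rational affine maps and positive parts. Carrying each intermediate value $x$ as the pair $(x^+,(-x)^+)$, we can write $\Phi$ as a composition of $D$ layers $v\mapsto(A_iv+c_i)^+$, for $i=0,\dots,D-1$. Appending identity layers makes $D$ a power of two.

Let $u$ have $D$ blocks, and let layer $i$ map block $i$ to block $i+1$ modulo $D$. This defines $A$ and $c$. Place the initial vector in block 0 and zeros elsewhere. After $Dt$ steps of (2), block 0 holds the $t$-th iterate of $\Phi$.

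The map $\Phi$ sends every vector into the unit cube. Hence block 0 lies in the unit cube at all times $t\ge D$, and all blocks are bounded at all times by an integer $B$ independent of $\omega$ and $w$. Dividing $u$ and $c$ by $B$ preserves (2) and places the trajectory in $[0,1]^d$.

Let "out" be the register $o$ in block 0, let $\gamma=1/B$, and choose $n$ so that $2^n/D$ exceeds the running time of the machine. ■
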